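# The Price of Unknown Components in Additive Multi-Step Prediction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how well one component of an additive $l$-step predictor can be estimated at a point. The components are twice differentiable with given curvature bounds, and the risk is the larger of the two one-sided error probabilities. The process ranges over geometrically α-mixing neighbors of a contractive reference model, whose prediction errors are an invertible moving average of conditionally Gaussian, possibly heteroscedastic, innovations. A lower bound for all estimators, matched by estimators tuned to the reference model, gives the exact local minimax risk. The other components can be left unknown at no cost if and only if one row of an information matrix vanishes off the diagonal. This holds for $l=1$, but for $l\ge2$ and $d\ge 2$ lags it already fails at a Gaussian AR(1) process. There, for the first lag and equal curvature bounds, we compare the average surface estimator, the best estimator, and the best estimator that knows the other components. Their variance factors approach the ratio $l:\min(l,d):1$ as the autoregressive coefficient tends to one.

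*Keywords:* Additive models; α-mixing; Forward filtering; Local minimax risk; Multi-step prediction; Oracle property.

## 1. Introduction

Let $\{X_t\}$ be a stationary real time series, and write $\mathcal F_t=\sigma(X_s,\,s\le t)$ and $\underline X_t=(X_t,\ldots,X_{t-d+1})$. We consider the additive model for the best $l$-step predictor,

$$E(X_{t+l}\mid\mathcal F_t)=m(\underline X_t)=\mu+\sum_{k=1}^d f_k(X_{t-k+1}),\qquad \int_0^1f_k=0. \tag{1.1}$$

The prediction error is $\varepsilon_t=X_{t+l}-m(\underline X_t)$. The object of interest is $f_j(u)$, for a given lag $j$ and a given point $u$.

Multi-step prediction is the first application named by Cai and Fan (1997; henceforth CF) for their average regression surface estimator. With kernel $K$, bandwidth $h$ and their best weight function, the asymptotic variance is $V_j^{AS}\int K^2/\{nh\,p(u)\}$. Here $p$ is the marginal density and

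$$V_j^{AS}=\left[E\{\sigma^{-2}(\underline X_t)\mid X_{t-j+1}=u\}\right]^{-1},\qquad \sigma^2(\underline x)=\mathrm{Var}(X_{t+l}\mid \underline X_t=\underline x). \tag{1.2}$$

When $\sigma^2(\cdot)$ is constant, the same variance results from subtracting the true values of the other components and smoothing on the remaining lag. CF take this procedure as the minimax ideal and conclude that unknown components cost nothing.

Lagged regressors give a reason to reconsider. One visit of $X_s$ to a neighborhood of $u$ appears in $d$ consecutive equations,

$$X_{s+k-1+l}=f_k(X_s)+\text{(terms in other lags)}+\varepsilon_{s+k-1},\qquad k=1,\ldots,d. \tag{1.3}$$

All components are thus estimated from the same visits, and for $l\ge2$ the errors in (1.3) are in general correlated. Locally, (1.3) is a system of seemingly unrelated regressions in the sense of Zellner (1962). If $f_k$ is known, the error of equation $k$ can be used to cancel part of the error of equation $j$. If $f_k$ is unknown, doing so introduces bias.

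Three lines of earlier work bear on the question.

a) For independent data, the oracle property goes back to Linton (1997) and Fan, Härdle and Mammen (1998). Horowitz, Klemelä and Mammen (2006) proved that even the minimax constant is that of the one-component model. Wahl (2014) allowed much rougher nuisance components, and Jirak, Meister and Rohde (2026) explained the phenomenon through asymptotic equivalence. For additive autoregression, Wang and Yang (2007) reproduced the one-lag smoother by spline backfitting.

b) Serially correlated errors can be exploited. For finitely many parameters, forward filtering is due to Hayashi and Sims (1983), and efficiency bounds for multi-period moment restrictions to Hansen (1985) and Hansen, Heaton and Ogaki (1988). For a single regression function, Xiao, Linton, Carroll and Mammen (2003) improved kernel smoothing by prewhitening. Chen, Yang and Hafner (2004) improved the direct multi-step smoother under a Markov assumption. To our knowledge, this literature contains no minimax bound for the system (1.3).

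c) Exact results for a regression function at a point rest on a hardest pair of alternatives; see Donoho and Liu (1991), Donoho (1994) and Armstrong and Kolesár (2018). We use this idea, with the smoothness class of Sacks and Ylvisaker (1978) and Fan (1993) and the risk criterion of Huber (1968).

Our aim is to find the exact local minimax risk in (1.1), around reference processes that are contractive and have invertible moving average errors with conditionally Gaussian innovations. The risk is described by a variance factor $V_j$. We write $V_j^{id}$ for its value when the other components are known.

Suppose, for example, that the errors are $\varepsilon_t=\sum_{i<l}\theta_ie_{t+l-i}$ with constant innovation variance $\sigma^2$, and that all components have the same curvature bound. Then

$$V_1^{AS}=\sigma^2\sum_{i<l}\theta_i^2,\qquad V_1=\sigma^2\sum_{i<\min(l,d)}\theta_i^2,\qquad V_1^{id}=\sigma^2. \tag{1.4}$$

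The constant of CF can therefore be lowered to the middle value and no further. The ideal value is out of reach unless $\theta_1=\cdots=\theta_{d-1}=0$.

The difficulty in the lower bound is that responses and regressors belong to one series, so the responses cannot be perturbed with the design held fixed. The least favorable alternatives must also change the predictions at horizons shorter than $l$. They must nevertheless be stationary and mixing, and satisfy (1.1) exactly.

Section 2 describes the model class and the estimator. Section 3 states the general results, and Section 4 evaluates them for constant innovation variance. The assumptions and the proofs of the theorems are in Section 5. Four lemmas are proved in the Appendix.

## 2. Average of Shifted Residuals

The reference law $P_0$ is that of the stationary solution of

$$X_{t+l}=m^0(\underline X_t)+\sum_{i=0}^{l-1}\theta_ie_{t+l-i},\qquad e_t=g_t\nu_t,\qquad g_t=g(X_{t-1},\ldots,X_{t-q}). \tag{2.1}$$

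Here $m^0=\mu^0+\sum_k f_k^0$ is additive as in (1.1), and the $\nu_t$ are independent standard normal variables. Put $\theta(z)=\sum_i\theta_iz^i$ and $1/\theta(z)=\sum_i\pi_iz^i$, with $\theta_0=1$ and $\theta_i=0$ for $i\ge l$. From now on, $p$ is the marginal density under $P_0$. We write $E_u$ for expectation under $P_0$ given $X_1=u$, in the version that is weakly continuous in $u$.

The observations $X_1,\ldots,X_n$ come from a law $P_n$ satisfying (1.1). Let $A\subset\{1,\ldots,d\}$, with $j\in A$, index the unknown components, and put $\Delta_k=f_k-f_k^0$. For $k\in A$ we require, with a given $C_k>0$,

$$|\Delta_k(x)-\Delta_k(u)-\Delta_k'(u)(x-u)|\le C_k(x-u)^2/2,\qquad |x-u|\le1. \tag{2.2}$$

For $k\notin A$ we set $\Delta_k=0$ and $C_k=0$. The constant $\mu$ is always unknown. If $m^0$ is linear, (2.2) is the usual curvature condition on $f_k$ itself.

A sequence $(P_n)$ is *admissible* if it satisfies Assumptions **(3)**–**(5)** of Section 5. In brief, it obeys (1.1) and (2.2), is geometrically α-mixing, and converges to $P_0$. No rate of convergence is imposed, and $P_n$ need not have the form (2.1).

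A visit at time 1 may be used to weight every error $\varepsilon_k$ with $k\ge1$. In the spirit of Hansen (1985), define a $d\times d$ matrix $\Sigma$ by

$$\lambda^T\Sigma\lambda=\inf\Big\{E_u\Big(\sum_{k\ge1}w_k\varepsilon_k\Big)^2:\ E_uw_k=\lambda_k\ \text{ for } k\le d\Big\}. \tag{2.3}$$

The infimum runs over finite sequences of bounded weights, with $w_k$ measurable for $\mathcal F_k$. Lemma 2 shows that $\Sigma$ is well defined and positive definite. Let $Q=\Sigma^{-1}$.

Call a continuous, compactly supported $b:\mathbb R\to\mathbb R^d$ *feasible* if $b_j(0)=1$ and $|b_k(v)-b_k(0)|\le C_kv^2/2$ for all $k$ and $v$. Define

$$J=\min_{b\ \mathrm{feasible}}\int b(v)^TQ\,b(v)\,dv,\qquad V_j=\frac{J_0}{J},\qquad J_0=\frac{16}{15}\Big(\frac2{C_j}\Big)^{1/2}. \tag{2.4}$$

Here $J_0=\int b_E^2$ for $b_E(v)=(1-C_jv^2/2)_+$. With the minimizer $b^*$ of Lemma 3, our kernel is the vector

$$K=(K_1,\ldots,K_d)^T=\frac4{5J}\,Qb^*. \tag{2.5}$$

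For $d=1$, this is the Epanechnikov kernel and $V_1=\Sigma$.

A *test function* will mean a smooth, compactly supported function of finitely many variables. Given $\eta>0$, Lemma 2 provides integers $D,L\ge d$ and test functions $w_k^{(i)}$ of $(X_k,\ldots,X_{k-L+1})$, for $i\le d$ and $k\le D$, such that

$$E_uw_k^{(i)}=1\{i=k\}\quad(k\le d),\qquad E_u\Big(\sum_{i,k}\lambda_iw_k^{(i)}\varepsilon_k\Big)^2\le\lambda^T\Sigma\lambda+\eta|\lambda|^2. \tag{2.6}$$

Choose a compact interval $I$ that contains $[0,1]$ and a neighborhood of $u$, and is so large that all these weights vanish outside $I^L$.

The estimator has three steps, of which the first two are spline backfitting as in Wang and Yang (2007). Sums run over all times at which their terms are observed.

First, use the times with $\underline X_t\in I^d$ to fit $X_{t+l}-m^0(\underline X_t)$ by $\tilde\Delta_0+\sum_{k\in A}\tilde\Delta_k(X_{t-k+1})$ in least squares. Here $\tilde\Delta_0$ is a constant. Each other $\tilde\Delta_k$ is a linear spline on $N=\lceil n^{2/9}\rceil$ equal subintervals of $I$, with $\int_0^1\tilde\Delta_k=0$, and is set to zero outside $I$. For $1\le k\le D$, form the partial residuals

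$$Y_{t,k}=X_{t+l}-m^0(\underline X_t)-\tilde\Delta_0-\sum_{i\in A,\ i\ne k}\tilde\Delta_i(X_{t-i+1}).$$

Secondly, for $k\in A$, let $\hat\ell_k$ be the least squares line of $Y_{s+k-1,k}$ on $X_s$, over the times with $|X_s-u|\le h$ and $\underline X_{s+k-1}\in I^d$. Put $\hat\ell_k=0$ for $k\notin A$.

Finally, average all the residuals that follow each visit:

$$\hat f_j(u)=f_j^0(u)+\hat\ell_j(u)+\frac1{np(u)}\sum_s\sum_{k=1}^D\omega_{s,k}\{Y_{s+k-1,k}-\hat\ell_k(X_s)\}, \tag{2.7}$$

where

$$\omega_{s,k}=\frac1h\sum_{i=1}^dK_i\Big(\frac{X_s-u}h\Big)\,w_k^{(i)}(X_{s+k-1},\ldots,X_{s+k-L}).$$

The estimator is tuned to $P_0$ and to the constants $C_k$, as a local minimax problem permits. We do not study data-driven tuning.

## 3. Main Results

Fix $c>0$. The risk of an estimator $T_n$ under a law $P$ is

$$R_n(T_n,P)=\max\Big\{P\big(T_n-f_j(u)>cn^{-2/5}\big),\ P\big(T_n-f_j(u)<-cn^{-2/5}\big)\Big\}.$$

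This is the larger error probability of the two confidence bounds $T_n\pm cn^{-2/5}$. With $\Phi$ the standard normal distribution function, put

$$R(V)=\Phi\Big(-\big\{J_0\,p(u)\,c^{5/2}/V\big\}^{1/2}\Big).$$

Assumptions **(1)** and **(2)** of Section 5 are the invertibility and contraction conditions on the reference model (2.1).

**Theorem 1** Under Assumptions **(1)** and **(2)**, for every $\epsilon>0$ there are two admissible sequences $(P_n^+)$ and $(P_n^-)$ such that every sequence of estimators satisfies

$$\liminf_{n\to\infty}\ \max\{R_n(T_n,P_n^+),\,R_n(T_n,P_n^-)\}\ \ge\ R(V_j)-\epsilon. \tag{3.1}$$

**Theorem 2** Under Assumptions **(1)** and **(2)**, let $h=c^{1/2}n^{-1/5}$. Along every admissible sequence,

$$n^{2/5}\{\hat f_j(u)-f_j(u)\}-B_n\ \xrightarrow{d}\ N\Big(0,\ \frac{\tau^2}{p(u)\,c^{1/2}}\Big), \tag{3.2}$$

where $B_n$ is nonrandom, $|B_n|\le c/5$, and $0<\tau^2\le16/(25J)+\eta\int|K|^2$. Consequently, given $\epsilon>0$, one can choose $\eta$ so that $\limsup_nR_n(\hat f_j(u),P_n)\le R(V_j)+\epsilon$ along every admissible sequence.

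Thus $R(V_j)$ is the exact local minimax risk. Let $V_j^{id}$ be the value of $V_j$ for $A=\{j\}$.

**Theorem 3** Under Assumptions **(1)** and **(2)**, with $V_j^{AS}$ computed under $P_0$,

$$V_j^{id}=1/Q_{jj}\ \le\ V_j\ \le\ \Sigma_{jj}\ \le\ V_j^{AS}. \tag{3.3}$$

(a) $V_j=V_j^{id}$ if and only if $Q_{jk}=0$ for every $k\in A\setminus\{j\}$.

(b) $V_j=\Sigma_{jj}$ if and only if $C_k\Sigma_{jj}\ge C_j|\Sigma_{jk}|$ for every $k\le d$.

(c) If $l=1$, then $V_j=V_j^{id}=1/E_u(g_{j+1}^{-2})$. If also $q\le d$, this equals $V_j^{AS}$.

**Remark 1.** For a given error tolerance $t=cn^{-2/5}$ we have $c^{5/2}/V=t^{5/2}n/V$, so ratios of variance factors are ratios of sample sizes. By Lemma 3 with $d=1$, $R(V)$ is also the worst-case risk of an optimally tuned local linear smoother with variance factor $V$. Part (c) therefore says that the constant of CF cannot be improved in one-step prediction when the volatility depends on the same $d$ lags.

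**Remark 2.** The loss in (a) is present for all positive $C_k$, but it requires nuisance components no smoother than the target.

To see this, let $C_k\to0$ for $k\ne j$. Since $J\le J_0Q_{jj}$, the integrals $\int (b_k^*)^2$ stay bounded. As $|b_k^*(v)|\ge|b_k^*(0)|-C_kv^2/2$, this forces $b_k^*(0)\to0$. Hence $b_k^*\to0$ uniformly on the support of $b_E$, where $b_j^*\ge b_E$, and so $V_j\to V_j^{id}$.

Now suppose the nuisance functions $\Delta_k$ have third derivatives bounded near $u$, uniformly in $n$. Since $\Delta_k\to0$, we get $\Delta_k''(u)\to0$. Then (2.2) eventually holds for $|x-u|=O(h)$ with arbitrarily small $C_k$, and the proof of Theorem 2 uses it only there. Along such sequences the ideal value can be approached.

## 4. An Application to Homoscedastic Prediction

When $g\equiv\sigma$, the matrices have the explicit form

$$\Sigma_{ik}=\sigma^2\sum_{r=\max(i,k)}^d\theta_{r-i}\theta_{r-k},\qquad Q_{ik}=\sigma^{-2}\sum_{r=1}^{\min(i,k)}\pi_{i-r}\pi_{k-r}. \tag{4.1}$$

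**Theorem 4** Suppose that Assumptions **(1)** and **(2)** hold, that $g\equiv\sigma$, and that all components are unknown. Then (4.1) holds, and

$$V_j^{id}=\frac{\sigma^2}{\sum_{i=0}^{j-1}\pi_i^2}\ \le\ V_j\ \le\ \sigma^2\sum_{i=0}^{d-j}\theta_i^2\ \le\ V_j^{AS}=\sigma^2\sum_{i=0}^{l-1}\theta_i^2. \tag{4.2}$$

(a) The second inequality is an equality when the ratios $C_k/C_j$, $k\ne j$, are large enough. For $j=1$ it suffices that $C_k\ge C_1$ for all $k$.

(b) $V_1=V_1^{id}$ if and only if $\theta_1=\cdots=\theta_{d-1}=0$.

(c) For $l\ge2$, the supremum of $V_j/V_j^{id}$ over these reference models and all curvature bounds is

$$\sum_{i=0}^{d-j}\binom{l-1}{i}^2\ \sum_{i=0}^{j-1}\binom{l+i-2}{i}^2. \tag{4.3}$$

For $j=1$ and $d\ge l$, it equals $\binom{2l-2}{l-1}$ and is approached with equal curvature bounds.

**Remark 3.** The Gaussian process $X_t=aX_{t-1}+\nu_t$, $0<|a|<1$, satisfies our assumptions for every $l$, with $\theta_i=a^i$ for $i<l$. By (b), the oracle property fails for the first lag whenever $l,d\ge2$. With $a=0.9$, $l=12$, $d=4$ and equal curvature bounds, the three factors in (1.4) are $4.84$, $3.00$ and $1$. As $a\to1$, they tend to $l$, $\min(l,d)$ and $1$.

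**Remark 4.** The same overlap affects joint normality. With constant variance, optimal weights, and a common point and bandwidth, the leading term of CF for component $k$ is $\{np(u)\}^{-1}\sum_sK_h(X_s-u)\varepsilon_{s+k-1}$. By the variance calculation in the proof of Theorem 2, the limiting correlation of two such terms is the autocorrelation of $\varepsilon_t$ at the difference of the lags. So the diagonal covariance in Theorem 2 of CF does not carry over to this case. There is no formal contradiction, since their Assumption (5) asks for a joint density that overlapping lag vectors do not have.

## 5. Conditions and Proofs

**Assumptions:**

The first two concern the reference model (2.1).

**(1)** The $\nu_t$ are independent $N(0,1)$ variables, $\theta_0=1$, and $\theta(z)\ne0$ for $|z|\le1$.

**(2)** The functions $f_k^0$ and $g$ are continuously differentiable, $0<\inf g\le\sup g<\infty$, and
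$$\sum_k\|(f_k^0)'\|_\infty+\Big(\sum_i|\theta_i|\Big)\sum_{i=1}^q\|\partial_ig\|_\infty<1.$$

The next three define an admissible sequence. They are required for large $n$, with constants that may depend on the sequence but not on $n$.

**(3)** Under $P_n$ the process is stationary and satisfies (1.1). Its strong mixing coefficients obey $\alpha(k)\le M\kappa^k$ with $\kappa<1$, and $E(\varepsilon_t^4\mid\mathcal F_t)\le M$.

**(4)** For every $r$, the density of $(X_1,\ldots,X_r)$ is Lipschitz, with a constant depending on $r$. It converges pointwise to the continuous density under $P_0$.

**(5)** We have $m\to m^0$ uniformly on compact sets, and $\Delta_k=0$ for $k\notin A$. For $k\in A$, the function $\Delta_k$ satisfies (2.2) and has a second derivative that is bounded on each compact set.

**Remark 5.** The densities in **(4)** are uniformly bounded, being Lipschitz with integral one. Under **(1)**, the $\pi_i$ decay geometrically, and $e_t$ is $\mathcal F_t$-measurable under $P_0$.

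Below, $M$ and $\kappa\in(0,1)$ are constants that may change from line to line. We write $B$ for the backshift operator, $\phi$ for the standard normal density, $\iota_k$ for the $k$th unit vector, and $\mathcal G_t=\sigma(\nu_s,\,s\le t)$.

**Proof of Theorem 1:**

For a large integer $L_0>l+d+q$, let $Z_t=(X_{t-i},e_{t-i})_{0\le i<L_0}$. The alternatives will solve

$$X_t=m^0(\underline X_{t-l})+\theta(B)e_t+\Psi(Z_{t-1}),\qquad e_t=g_t\nu_t. \tag{5.1}$$

An initial state $Z_0$ and a path $X_1,X_2,\ldots$ determine $e_1,e_2,\ldots$ recursively. The density of $(X_1,\ldots,X_r)$ given $Z_0$ is

$$\prod_{t=1}^rg_t^{-1}\phi(e_t/g_t). \tag{5.2}$$

**Lemma 1** Under **(1)** and **(2)**, the following hold uniformly over all $\Psi$ with $\|\Psi\|_\infty\le1$ and a sufficiently small Lipschitz constant.

(a) Solutions of (5.1) started from $z$ and $z'$ with the same noise satisfy $\|Z_t-Z_t'\|_2\le M\kappa^t|z-z'|$. There is a unique stationary, square integrable solution adapted to $\mathcal G_t$. Its state is within $M\|\Psi\|_\infty$ in $L^2$ of the state for $\Psi=0$.

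(b) The laws of $(X_1,X_2,\ldots)$ started from $z$ and $z'$ are within $M|z-z'|$ in total variation. The stationary process $\{X_t\}$ has $\alpha(k)\le M\kappa^k$.

(c) The stationary density $p_{\Psi,r}$ of $(X_1,\ldots,X_r)$ is positive and $M_r$-Lipschitz, and $\|p_{\Psi,r}-p_{0,r}\|_\infty\le M_r\|\Psi\|_\infty$. If $\xi$ is a bounded Lipschitz function of finitely many $X_t$ and $e_t$, then
$$|p_{\Psi,1}(x)E(\xi\mid X_1=x)-p(u)E_u\xi|\le M_\xi(|x-u|+\|\Psi\|_\infty).$$

For a bounded Lipschitz function $U$ of finitely many variables, put

$$U_t^\sharp=U(X_t,X_{t-1},\ldots)-\int U(X_t-e_t+g_ty,\,X_{t-1},\ldots)\phi(y)\,dy.$$

For $L_0$ large enough, this is a function of $Z_t$. Its supremum norm and Lipschitz constant are at most constant multiples of those of $U$. In (5.1), $X_t-e_t$ and $g_t$ are functions of $Z_{t-1}$. Hence

$$E(U_t^\sharp\mid\mathcal G_{t-1})=0\quad\text{for every choice of }\Psi. \tag{5.3}$$

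This identity will keep the alternatives exactly inside the model.

Call a sequence $(\psi_t)_{t\ge2}$ *elementary of type* $(s,i,\gamma)$ if the following holds. We have $s\ge1$ and $1\le i\le l-1$, and $\gamma$ is a test function. The only nonzero entry is at $t=s+i$. It equals $\gamma_s^\sharp$ if $s\ge2$, and $\gamma(X_1,X_0,\ldots)$ if $s=1$. Sequences indexed by $t\ge2$ are extended by zero to $t\le1$.

**Lemma 2** Assume **(1)** and **(2)**, and let $\eta>0$.

(a) Formula (2.3) defines a positive definite matrix, and weights satisfying (2.6) exist.

(b) For each $k\le d$ there is a sequence $\psi^k$, equal to $1\{t=k+l\}$ plus finitely many elementary sequences, such that the sequences $H^k=\theta(B)^{-1}\psi^k$ satisfy

$$\sum_{t\ge2}E_u\Big(\sum_kb_kH_t^k/g_t\Big)^2\le b^TQb+\eta|b|^2\qquad\text{for all }b\in\mathbb R^d. \tag{5.4}$$

**Lemma 3** The minimum in (2.4) is attained by an even function $b^*$, and it is approached by smooth feasible functions. The kernel (2.5) satisfies

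$$\int K_k=1\{k=j\}\quad(k\in A),\qquad\int K^T\Sigma K=\frac{16}{25J},\qquad\sum_k\frac{C_k}2\int v^2|K_k(v)|\,dv=\frac15. \tag{5.5}$$

*The alternatives.* Take a smooth feasible $b$ with $\int b^TQb\le J+\eta$. Put
$$h=(c+\eta)^{1/2}n^{-1/5},\qquad\beta_k(x)=h^2b_k\{(x-u)/h\}.$$
To each elementary summand of $\psi^k$, of type $(s,i,\gamma)$, attach the function $U(x_1,x_2,\ldots)=\beta_k(x_s)\gamma(x_1,x_2,\ldots)$. Define

$$\Psi_n(Z_{t-1})=\sum_{k\in A}\Big\{\beta_k(X_{t-l-k+1})+\sum_{(s,i,\gamma)}U^\sharp_{t-i}\Big\}, \tag{5.6}$$

with $L_0$ fixed and large enough. Then $\|\Psi_n\|_\infty=O(h^2)$, and $\Psi_n$ has Lipschitz constant $O(h)$. Let $P_n^\pm$ be the stationary laws for $\Psi=\pm\Psi_n$.

Since $1\le i\le l-1$, (5.3) shows that each $U^\sharp_{t-i}$ has conditional mean zero given $\mathcal G_{t-l}$. So does $\theta(B)e_t$. Therefore (1.1) holds under $P_n^\pm$, with

$$f_k^\pm=f_k^0\pm\Big(\beta_k-\int_0^1\beta_k\Big),\qquad\mu^\pm=\mu^0\pm\sum_k\int_0^1\beta_k.$$

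Smoothness and feasibility of $b$ give **(5)**; note that feasibility forces $b_k=0$ for $k\notin A$. We also have $|\varepsilon_t|\le M(1+\sum_{i=1}^l|\nu_{t+i}|)$. With Lemma 1, this gives **(3)** and **(4)**. Both sequences are thus admissible, and

$$f_j^\pm(u)=f_j^0(u)\pm(c+\eta)n^{-2/5}+O(h^3). \tag{5.7}$$

*The likelihood ratio.* Start the minus recursion from the stationary initial state of the plus process. By Lemma 1(a) and (b), this changes the law of the sample by $O(h^2)$ in total variation. We also reveal $Z_0$, which can only help the statistician.

Work under $P_n^+$. Let $e_t^-$ and $Z_t^-$ be computed by the minus recursion from the same initial state and the same path. Put $\delta_t=e_t^--e_t$, so that $\delta_t=0$ for $t\le0$ and

$$\theta(B)\delta_t=\Psi_n(Z_{t-1})+\Psi_n(Z_{t-1}^-),\qquad t\ge1. \tag{5.8}$$

Hence $\delta_t$ is $\mathcal G_{t-1}$-measurable and $|\delta_t|\le Mh^2$. It follows that the right side of (5.8) is $2\Psi_n(Z_{t-1})+O(h^3)$. By (5.2), the log likelihood ratio of plus to minus is

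$$\Lambda_n=\sum_{t=1}^n\Big(\frac{\delta_t}{g_t}\nu_t+\frac{\delta_t^2}{2g_t^2}\Big). \tag{5.9}$$

For a summand with $s\ge2$, we have $U_t^\sharp=\beta_k(X_{t-s+1})\gamma_t^\sharp$. For $s=1$, the integral in $U_t^\sharp$ is at most $M\int|\beta_k|$ in absolute value, so $U_t^\sharp=\beta_k(X_t)\gamma(X_t,\ldots)+O(h^3)$.

Regard $\psi_t^k$ and $H_t^k$ as functions of the path $(X,e)$, and let $S$ be the shift of that path. The preceding identities give

$$\Psi_n(Z_{t-1})=\sum_k\sum_{i\ge1}\beta_k(X_{t-i})\,\psi^k_{i+1}\circ S^{t-i-1}+O(h^3).$$

Applying $\theta(B)^{-1}$ in (5.8), we obtain, uniformly in the path,

$$\frac{\delta_t}{g_t}=2G_t+O(h^3+h^2\kappa^t),\qquad G_t=\frac1{g_t}\sum_k\sum_{i\ge1}\beta_k(X_{t-i})\,H^k_{i+1}\circ S^{t-i-1}. \tag{5.10}$$

The functions $H_t^k=\sum_r\pi_r\psi^k_{t-r}$ depend on a fixed finite set of coordinates. Their supremum norms and Lipschitz constants are $O(\kappa^t)$.

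We next compute $EG_t^2$. The conditional densities in (5.2) are bounded. So two distinct observations both lie within $Mh$ of $u$ with probability $O(h^2)$, and products with different $i$ contribute $O(h^6)$ in total. For the remaining products, substitute $X_{t-i}=u+hv$ and use Lemma 1(c) and dominated convergence. This gives

$$nEG_t^2\ \to\ s_0^2:=(c+\eta)^{5/2}p(u)\int\sum_{t\ge2}E_u\Big(\sum_kb_k(v)H_t^k/g_t\Big)^2dv. \tag{5.11}$$

To bound the fluctuation, replace one variable $\nu_r$ by an independent copy. By Lemma 1(a), and because $\beta_k$ has Lipschitz constant $O(h)$, this changes $G_t$ by at most $Mh\kappa^{t-r}$ in $L^2$ for $t>r$. It leaves $G_t$ unchanged for $t\le r$. Since $|G_t|\le Mh^2$, the change in $G_t^2$ is at most $Mh^3\kappa^{t-r}$.

The Efron–Stein inequality bounds a variance by half the sum of the mean squared changes under such replacements. It yields

$$\mathrm{Var}\Big(\sum_{t=1}^nG_t^2\Big)\le Mnh^6\to0.$$

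The remainders in (5.10) have sum of squares $O(nh^6+h^4)\to0$. Hence $\sum_t\delta_t^2/g_t^2\to4s_0^2$ in probability. Since also $\max_t|\delta_t|\to0$, the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) gives $\Lambda_n\xrightarrow{d}N(2s_0^2,4s_0^2)$.

*Conclusion.* For any estimator,

$$P_n^+\{T_n<f_j^0(u)\}+P_n^-\{T_n\ge f_j^0(u)\}\ \ge\ E\min(1,e^{-\Lambda_n})-o(1)\ \to\ 2\Phi(-s_0).$$

By (5.7), for large $n$ each probability on the left is at most the corresponding risk. By (5.4), (5.11) and $\int|b|^2\le M(J+\eta)$, we have $s_0^2\le c^{5/2}p(u)J+O(\eta)$. Taking $\eta$ small proves (3.1). ∎

**Proof of Theorem 2:**

Set $\Delta_k=0$ also for $d<k\le D$, and write

$$Y_{t,k}=\Delta_k(X_{t-k+1})+\varepsilon_t+\rho_{t,k},$$

so that $\rho_{t,k}$ is the error due to the spline fit. A *local weight at lag $k$* is a variable

$$\omega_s=h^{-1}\chi_n\{(X_s-u)/h\}\,w(X_{s+k-1},\ldots,X_{s+k-L}).$$

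Here the $\chi_n$ are nonrandom, uniformly bounded, and supported in a fixed bounded interval. The function $w$ is fixed and bounded, and it vanishes unless $\underline X_{s+k-1}\in I^d$. Each $\omega_{s,k}$ is a sum of $d$ local weights.

**Lemma 4** Along an admissible sequence, every local weight at lag $k$ satisfies

$$\frac1n\sum_s\omega_s=p(u)\,E_uw(X_k,\ldots,X_{k-L+1})\int\chi_n+o_p(1), \tag{5.12}$$

$$\frac1n\sum_s\omega_s\varepsilon_{s+k-1}=O_p(h^2),\qquad\frac1n\sum_s\omega_s\rho_{s+k-1,k}=O_p(n^{-4/9})=o_p(h^2). \tag{5.13}$$

Moreover, $\zeta_s=\sum_k\omega_{s,k}\varepsilon_{s+k-1}$ satisfies

$$hE\zeta_s^2\to p(u)\tau^2,\qquad\tau^2=\int E_u\Big(\sum_{i,k}K_i(v)w_k^{(i)}\varepsilon_k\Big)^2dv. \tag{5.14}$$

The stated bounds on $\tau^2$ follow from (2.3), (2.6) and (5.5).

For $k\in A$, let $\ell_k$ be the tangent line of $\Delta_k$ at $u$. Write $(\ell_k-\hat\ell_k)(u+hv)=a_k+a_k'v$. By (5.12), the matrix of the normal equations for $\hat\ell_k$, in the variable $v$ and divided by $nh$, converges to a positive multiple of $\mathrm{diag}(2,2/3)$. Together with (2.2) and (5.13), this gives $a_k,a_k'=O_p(h^2)$.

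By (5.12), (2.6), (5.5) and the evenness of $K$,

$$\frac1{np(u)}\sum_s\omega_{s,k}(\ell_k-\hat\ell_k)(X_s)=a_k1\{k=j\}+o_p(h^2).$$

Since $\hat\ell_j(u)+a_j=\Delta_j(u)$, the errors of the fitted lines cancel in (2.7).

Next apply (5.12) with $\chi_n(v)=K_i(v)h^{-2}(\Delta_k-\ell_k)(u+hv)$, and use (5.13) for the spline errors. We obtain

$$\hat f_j(u)-f_j(u)=\frac1{np(u)}\sum_s\zeta_s+\sum_{k\in A}\int K_k(v)(\Delta_k-\ell_k)(u+hv)\,dv+o_p(h^2). \tag{5.15}$$

By (2.2) and (5.5), the middle term is at most $h^2/5=cn^{-2/5}/5$ in absolute value. We define $B_n$ to be $n^{2/5}$ times this term.

It remains to treat $\sum_s\zeta_s$. We have $E(\zeta_s\mid\mathcal F_s)=0$, and $\zeta_s$ is $\mathcal F_{s+D+l}$-measurable. So the $\zeta_s$ are uncorrelated at lags of at least $D+l$. Assumptions **(3)** and **(4)** give $E\zeta_s^4\le Mh^{-3}$. For $0<|s-s'|<D+l$, the probability that $\zeta_s\zeta_{s'}\ne0$ is $O(h^2)$, so Hölder's inequality gives $h|E\zeta_s\zeta_{s'}|\le Mh^{1/2}$. The sum of $h^{1/2}\zeta_s$ over any $r$ indices therefore has variance $r\{p(u)\tau^2+o(1)\}$, uniformly in the choice of indices.

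Split the sample into alternating blocks of lengths $r_n=\lfloor n^{1/10}\rfloor$ and $\lfloor\log^2n\rfloor$. By the variance formula, the short blocks and the final incomplete block are negligible in $(h/n)^{1/2}\sum_s\zeta_s$. By the inequality of Volkonskii and Rozanov (1959), treating the long blocks as independent changes the characteristic function by at most $16n\,\alpha(\lfloor\log^2n\rfloor-M)\to0$.

The fourth moments of the normalized long blocks sum to at most

$$M\,\frac n{r_n}\Big(\frac hn\Big)^2r_n^4h^{-3}=\frac{Mr_n^3}{nh}\to0.$$

Lyapunov's theorem gives $(h/n)^{1/2}\sum_s\zeta_s\xrightarrow{d}N(0,p(u)\tau^2)$, and (3.2) follows from (5.15).

Finally, (3.2) implies $\limsup_n R_n\le\Phi\{-\tfrac45c^{5/4}p(u)^{1/2}/\tau\}$. This bound does not depend on the sequence, and it tends to $R(V_j)$ as $\eta\to0$. ∎

**Proof of Theorem 3:**

Every feasible $b$ has $|b_j|\ge b_E$, and $b_k=0$ for $k\notin A$. The function $b_E\iota_j$ is feasible, so $J\le J_0Q_{jj}$.

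Suppose $Q_{jk}=0$ for all $k\in A\setminus\{j\}$, which includes the case $A=\{j\}$. Then $b^TQb\ge Q_{jj}b_j^2$ for every feasible $b$, and $J=J_0Q_{jj}$. Suppose instead that $Q_{jk}\ne0$ for some such $k$. The function $b_E(\iota_j+t\iota_k)$ is feasible for $|t|\le C_k/C_j$, and has value $J_0(Q_{jj}+2tQ_{jk}+t^2Q_{kk})$. This is below $J_0Q_{jj}$ for a suitable small $t$. This proves (a) and the left part of (3.3).

The Cauchy–Schwarz inequality gives $b^TQb\ge b_j^2/\Sigma_{jj}$, with equality only for $b=b_j\Sigma\iota_j/\Sigma_{jj}$. Hence $J\ge J_0/\Sigma_{jj}$. Since the minimum is attained, equality holds exactly when $b_E\Sigma\iota_j/\Sigma_{jj}$ is feasible. That is the condition in (b).

In (2.3), take $w_j=V_j^{AS}\sigma^{-2}(\underline X_j)$ and all other weights zero. This gives $\Sigma_{jj}\le V_j^{AS}$.

If $l=1$, the expectation in (2.3) is $\sum_kE_u(w_k^2g_{k+1}^2)$. Its constrained minimum is $\sum_{k\le d}\lambda_k^2/E_u(g_{k+1}^{-2})$, so $\Sigma$ is diagonal. If also $q\le d$, then $g_{j+1}=\sigma(\underline X_j)$. This proves (c). ∎

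**Proof of Theorem 4:**

The expectation in (2.3) is now $\sigma^2\sum_tE_u(\sum_i\theta_iw_{t-l+i})^2$. By Jensen's inequality, we may replace each weight by its mean. With $w(z)=\sum_kw_kz^{k-1}$, Parseval's identity turns the expression into $\sigma^2$ times the sum of the squared coefficients of $\theta(z)w(z)$.

The first $d$ of these coefficients are $\sum_{i\le r}\theta_{r-i}\lambda_i$, for $r=1,\ldots,d$. The sum of squares of the others can be made arbitrarily small. To do so, let $P(z)$ be the polynomial formed by the first $d$ coefficients, and take for $w$ a long Taylor polynomial of $P/\theta$.

Thus $\Sigma=\sigma^2\Theta\Theta^T$, where $\Theta$ is upper triangular with entries $\Theta_{ir}=\theta_{r-i}$. The inverse of $\Theta$ has entries $\pi_{r-i}$. This gives (4.1), and (4.2) follows from (3.3).

Part (a) follows from Theorem 3(b), using $|\Sigma_{1k}|\le(\Sigma_{11}\Sigma_{kk})^{1/2}\le\Sigma_{11}$ when $j=1$.

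For (b), note that $Q_{1k}=\pi_{k-1}/\sigma^2$. The numbers $\pi_1,\ldots,\pi_{d-1}$ all vanish exactly when $\theta_1,\ldots,\theta_{d-1}$ do.

For (c), factor $\theta(z)=\prod_{r=1}^{l-1}(1+a_rz)$ with $|a_r|<1$. Expanding $\theta$ and $1/\theta$ gives $|\theta_i|\le\binom{l-1}i$ and $|\pi_i|\le\binom{l+i-2}i$. So (4.3) is an upper bound, by (4.2). It is approached by taking $m^0=0$, $\theta(z)=(1+az)^{l-1}$ with $a\uparrow1$, and curvature bounds as in (a). The last assertion follows from Vandermonde's identity. ∎

## APPENDIX

**Proof of Lemma 1** (a) Let $x_t=\|X_t-X_t'\|_2$. For $t\ge1$, the variable $\nu_t$ is independent of $g_t$ and $g_t'$, so

$$\|e_t-e_t'\|_2\le\sum_i\|\partial_ig\|_\infty\,x_{t-i}.$$

Let $\kappa_0<1$ be the sum in **(2)**. For $t>L_0$, (5.1) gives

$$x_t\le\{\kappa_0+M\,\mathrm{Lip}(\Psi)\}\max_{1\le i\le L_0+q}x_{t-i}.$$

The earlier $x_t$ are at most $M|z-z'|$. This proves the geometric bound.

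It follows that the solutions started from zero at time $-r$ form a Cauchy sequence in $L^2$ as $r\to\infty$. Their limit is the stationary solution, and the same bound gives uniqueness. Comparing the stationary solutions for $\Psi$ and for $0$ gives $x_t\le\kappa_0x_t+\|\Psi\|_\infty$, which proves the last claim.

(b) Fix a path. For $t\ge1$, let $\delta_t$ be the difference of the innovations computed from $z$ and from $z'$, and put $\delta_t=0$ for $t\le0$. Then

$$|\theta(B)\delta_t|\le M|z-z'|\,1\{t\le L_0\}+\mathrm{Lip}(\Psi)\sum_{i=1}^{L_0}|\delta_{t-i}|.$$

Suppose $L_0\,\mathrm{Lip}(\Psi)\sum_i|\pi_i|\le1/2$. Inverting $\theta(B)$ and summing up to any finite time gives $\sum_t|\delta_t|\le M|z-z'|$.

The two conditional laws of $X_t$ are normal, with means that differ by $|\delta_t|$. Their standard deviations are bounded above and away from zero, differ by at most $M|z-z'|$, and agree for $t>q$. The total Kullback–Leibler divergence is therefore at most $M|z-z'|^2$. Pinsker's inequality gives the total variation bound.

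Consequently, for $F\in\sigma(X_t,\,t>k)$, the probability $P(F\mid\mathcal G_k)$ is an $M$-Lipschitz function of $Z_k$. Start a second solution from an independent copy of $Z_0$ and apply (a). This gives $E|P(F\mid\mathcal G_0)-P(F)|\le M\kappa^k$, which implies the mixing bound.

(c) The density $p_{\Psi,r}$ is the mean of (5.2) over $Z_0$. Each $e_t$ with $t\le r$ is Lipschitz in $(Z_0,X_1,\ldots,X_r)$, and it differs from its value for $\Psi=0$ by $O(\|\Psi\|_\infty)$. The function $g^{-1}\phi(e/g)$ is positive, bounded and Lipschitz when $g$ stays in its range. With (a), this proves the claims on densities.

Similarly, $p_{\Psi,1}(x)E(\xi\mid X_1=x)$ is the mean of $g_1^{-1}\phi(e_1/g_1)\xi$ over the following path. The past up to time 0 is stationary, $X_1$ is set to $x$, $e_1$ is obtained from (5.1), and the recursion continues with $\nu_2,\nu_3,\ldots$. For $\Psi=0$ and $x=u$, this is the explicit form of $p(u)E_u\xi$. The path involves finitely many steps, each Lipschitz in $L^2$ as in (a), and the bound follows. ∎

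**Proof of Lemma 2** Let $\mathcal H$ be the Hilbert space of sequences $H=(H_t)_{t\ge2}$ such that $H_t$ is $\mathcal F_{t-1}$-measurable and

$$\|H\|^2=\sum_tE_u(H_t/g_t)^2<\infty.$$

By **(1)** and **(2)**, $\theta(B)$ is a bounded invertible operator on $\mathcal H$.

For weights as in (2.3), extended by zero to $k\le0$, put $H_t^w=g_t^2\sum_i\theta_iw_{t-l+i}$. Then $\sum_kw_k\varepsilon_k=\sum_{t\ge2}H_t^w\nu_t/g_t$. Hence

$$\|H^w\|^2=E_u\Big(\sum_kw_k\varepsilon_k\Big)^2,\qquad\langle H,H^w\rangle=\sum_kE_u\{w_k\,\theta(B)H_{k+l}\}. \tag{A.1}$$

Let $\mathcal W$ be the closure of the set of all $H^w$. Let $\mathcal W_\lambda$ be the closure of those that satisfy the constraint in (2.3). Then $\mathcal W_\lambda$ is a translate of the subspace $\mathcal W_0$ by a vector that is linear in $\lambda$. Its element of least norm is therefore linear in $\lambda$, and (2.3) is a quadratic form.

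For $b\in\mathbb R^d$, put $b_k=0$ for $k>d$, and define

$$\mathcal H(b)=\{H:\ E_u(\theta(B)H_{k+l}\mid\mathcal F_k)=b_k\ \text{ for all }k\ge1\}.$$

This set contains $\bar H=\theta(B)^{-1}\sum_kb_k1\{t=k+l\}$. By (A.1), it equals $\bar H+\mathcal W^\perp$. Its element of least norm is the projection of $\bar H$ on $\mathcal W$. This projection is linear in $b$, and its squared norm is

$$\sup_w\{2\langle\bar H,H^w\rangle-\|H^w\|^2\}=\sup_\lambda\{2\lambda^Tb-\lambda^T\Sigma\lambda\}. \tag{A.2}$$

The left side is finite for every $b$. So $\Sigma$ is positive definite, and (A.2) equals $b^TQb$.

To obtain (2.6), approximate the least element of each $\mathcal W_{\iota_i}$ by some $H^w$ that obeys the constraint. Then approximate each $w_k$ in $L^2$ by a test function, and restore its mean by adding a small multiple of another test function. The inequality in (2.6) follows by linearity.

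For (b), linearity shows that it suffices to approximate the least element of each $\mathcal H(\iota_k)$. We thus need the elementary sequences to span a dense subset of $\theta(B)\mathcal H(0)$.

A member $\psi$ of this space can be approximated by its truncations, so consider a single entry $\psi_t$. With $r=\max(1,t-l)$,

$$\psi_t=E_u(\psi_t\mid\mathcal F_r)+\sum_{s=r+1}^{t-1}\{E_u(\psi_t\mid\mathcal F_s)-E_u(\psi_t\mid\mathcal F_{s-1})\}.$$

The first term is zero if $t>l$. If $t\le l$, it is an $L^2$ limit of test functions $\gamma(X_1,X_0,\ldots)$, and $1\le t-1\le l-1$. In the sum we have $s\ge2$ and $1\le t-s\le l-1$. If $\gamma(X_s,X_{s-1},\ldots)$ approximates $E_u(\psi_t\mid\mathcal F_s)$ in $L^2$, then $\gamma_s^\sharp$ approximates the $s$th summand. This proves the density claim. ∎

**Proof of Lemma 3** Work in the space of vectors that vanish outside $A$, with inner product $a^TQa'$. Let $\mathcal C=\{z:|z_k|\le C_k\text{ for all }k\}$. Let $b^a(v)$ be $a$ minus its projection on $(v^2/2)\mathcal C$.

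The function $b^a$ is continuous, even and compactly supported, and $b^a(0)=a$. Among functions with value $a$ at zero that obey the curvature constraints, it minimizes $b(v)^TQb(v)$ at every $v$.

Put $F(a)=\int(b^a)^TQb^a$. The squared distance to a closed convex set is continuously differentiable, so
$$\partial_kF(a)=2\int(Qb^a)_k,\qquad k\in A.$$
Since $b^{ta}(v)=t\,b^a(v/\sqrt t)$ for $t>0$, the function $F$ is homogeneous of degree $5/2$. It is positive away from the origin. It therefore attains its minimum $J$ on the hyperplane $a_j=1$. Let $a$ be a minimizer, and put $b^*=b^a$.

At this point $\partial_kF=0$ for $k\in A\setminus\{j\}$, and Euler's identity gives $\partial_jF=5J/2$. This is the first identity in (5.5). The second follows directly from (2.5).

For the third, the defining inequality of a projection gives

$$\{a-b^*(v)\}^TQb^*(v)=\max_{z\in(v^2/2)\mathcal C}z^TQb^*(v)=\frac{v^2}2\sum_kC_k|(Qb^*)_k(v)|.$$

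The left side integrates to $5J/4-J=J/4$. Multiplying by $4/(5J)$ gives $1/5$.

Finally, write $b^*(v)=a-(v^2/2)z(v)$. Here $z(v)\in\mathcal C$, and $z(v)=2a/v^2$ for $|v|\ge v_0$, say. By mollification and a partition of unity, $z$ can be approximated in $L^2$ by smooth $\mathcal C$-valued functions that agree with it for $|v|\ge v_0+1$. The corresponding functions $b$ are smooth and feasible, and their values approach $J$. ∎

**Proof of Lemma 4** Fix a finite window of observations that contains $X_1$. Substitute $X_1=u+hv$, and let $y$ denote the other coordinates. By **(4)**, the joint density at $(u+hv,y)$ converges pointwise to the reference density at $(u,y)$. Its integral over $|v|\le v_0$ and all $y$ converges to $2v_0p(u)$, which is the integral of the limit. By Scheffé's lemma, the convergence holds in $L^1$ on this set.

This gives the mean in (5.12). It also gives (5.14). Indeed, $m\to m^0$ uniformly on the supports of the weights, and the fourth moment bound in **(3)** supplies uniform integrability.

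For any bounded function $W_t$ of a window of fixed length, geometric mixing gives

$$\mathrm{Var}\Big(n^{-1}\sum_tW_t\Big)\le M\|W\|_\infty^2/n. \tag{A.3}$$

Since $nh^2\to\infty$, this completes the proof of (5.12).

The variables $\omega_s\varepsilon_{s+k-1}$ are centered, are uncorrelated at lags of at least $l$, and have variance $O(1/h)$. Their average is thus $O_p\{(nh)^{-1/2}\}=O_p(h^2)$.

It remains to bound the spline error. Give the parameters $(\varphi_0,(\varphi_i)_{i\in A})$ of the first step the squared norm $\varphi_0^2+\sum_i\int_I\varphi_i^2$. Uniformly in $N$, this norm is equivalent to the $L^2(I^d)$ norm of $\varphi_0+\sum_i\varphi_i(x_i)$. To see this, center each $\varphi_i$ on $I$. The centered parts are orthogonal in $L^2(I^d)$, and the condition $\int_0^1\varphi_i=0$ bounds each mean by the norm of the centered part.

Choose an orthonormal basis, block by block. Let $\mathbf s_t$ be the vector of its values at $\underline X_t$, set to zero when $\underline X_t\notin I^d$. It has $O(N)$ entries. Also $|\mathbf s_t|^2\le MN$, because linear splines satisfy $\|\varphi\|_\infty^2\le MN\int_I\varphi^2$.

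By **(4)** and Lemma 1(c), the density of $\underline X_t$ is bounded above and away from zero on $I^d$ for large $n$. Hence so are the eigenvalues of $\Gamma=E\mathbf s_t\mathbf s_t^T$. Applying (A.3) to each entry of $\hat\Gamma=n^{-1}\sum_t\mathbf s_t\mathbf s_t^T$ gives

$$\|\hat\Gamma-\Gamma\|=O_p(N^2n^{-1/2})=O_p(n^{-1/18}). \tag{A.4}$$

Let $\boldsymbol\xi=n^{-1}\sum_t\mathbf s_t\varepsilon_t$. Its summands are centered and are uncorrelated at lags of at least $l$. Hence, for every nonrandom vector $\mathbf a$,

$$E(\mathbf a^T\boldsymbol\xi)^2\le M|\mathbf a|^2/n,\qquad\text{and so}\qquad|\boldsymbol\xi|=O_p(n^{-7/18}). \tag{A.5}$$

By **(5)**, the recentered linear interpolants approximate the $\Delta_i$ within $O(N^{-2})$ on $I$. Let $\mathbf a^*$ be their coefficient vector, with constant term $\mu-\mu^0$, and let $\tilde{\mathbf a}$ be the fitted vector. Least squares projection does not increase the empirical norm of the approximation error. Therefore

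$$\tilde{\mathbf a}-\mathbf a^*=\hat\Gamma^{-1}\boldsymbol\xi+O_p(N^{-2}).$$

Let $\mathbf s_t^{(k)}$ be $\mathbf s_t$ with its $k$th block, if there is one, set to zero. Put $\hat{\mathbf y}=n^{-1}\sum_s\omega_s\mathbf s^{(k)}_{s+k-1}$ and $\mathbf y=E\hat{\mathbf y}$.

For $i\ne k$, the pair $(X_s,X_{s+k-i})$ has a bounded density, so $E|\omega_s\varphi_i(X_{s+k-i})|\le M\int_I|\varphi_i|$. Since also $E|\omega_s|\le M$, we get $|\mathbf y|\le M$. By (A.3),

$$|\hat{\mathbf y}-\mathbf y|=O_p(Nh^{-1}n^{-1/2})=O_p(n^{-7/90})=o_p(n^{-1/18}).$$

Combining these bounds with (A.4) and (A.5),

$$-\frac1n\sum_s\omega_s\rho_{s+k-1,k}=\hat{\mathbf y}^T(\tilde{\mathbf a}-\mathbf a^*)+O_p(N^{-2})=\mathbf y^T\Gamma^{-1}\boldsymbol\xi+O_p(n^{-4/9}).$$

The first term on the right is $O_p(n^{-1/2})$, by (A.5). This proves (5.13). ∎
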